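# Complexity of Semantic Facets in Propositional Abduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A facet of an abduction instance is a hypothesis that occurs in some, but not all, subset-minimal explanations. Facets should locate the points where explanations differ, yet they also respond to wording: two hypotheses that the knowledge base declares equivalent may both be facets. We ask what it costs to detect only differences in content. We compare explanations by entailment relative to the knowledge base, and call a hypothesis a *semantic facet* if it follows from some, but not all, weakest explanations. For positive abduction, we classify the resulting decision problem for every finite Boolean constraint language. It is trivial, in P, NP-complete, $\Sigma_2^P$-complete, or $\Sigma_3^P$-complete. In particular, it is $\Sigma_2^P$-complete for affine languages beyond width two, where the ordinary facet problem lies in NP. We obtain a second complete classification when the number of manifestations is bounded by a constant. There, these affine languages drop to NP-complete, because weakest explanations contain no long linear dependencies. We also determine the exact complexity of recognition, relevance, and necessity for theory-minimal explanations in classical propositional logic, for which only upper bounds had been given.

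## 1 Introduction

Ines comes home to a dark flat (a *manifestation*). She knows that the street has power, and she has three suspicions (*hypotheses*): the fuse has blown, the fuse indicator has popped out, or the kettle has short-circuited. Given what she knows about her wiring, each suspicion alone accounts for the darkness. So she seems to face three alternatives. But the indicator pops out exactly when the fuse blows, and a short circuit blows the fuse. She really has one explanation, along with a rewording and an embellishment of it.

Schmidt, Maizia, Lagerkvist, and Fichte (2025) introduced *facets* to abduction as a way to describe the variability of explanations. A facet belongs to some subset-minimal explanation but not to all of them, so all three suspicions above are facets. They met this effect as a technical obstacle: identifying two equal variables can destroy a facet, so their reductions have to avoid the equality relation.

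We turn the obstacle into a question. *How hard is it to find the hypotheses on which explanations differ in content?* We order explanations by entailment relative to the knowledge base and keep the weakest ones. A *semantic facet* is a hypothesis that follows from some of these but not from all. This notion is unaffected by identifying equal variables. It agrees with the original notion whenever no hypothesis follows from the knowledge base and a consistent set of other hypotheses.

Our **main contributions** are as follows.

1. We classify, for positive abduction over every finite Boolean constraint language, the complexity of deciding semantic facets and of recognizing weakest explanations (Table 1).
   - (i) Essentially negative, essentially positive, and 2-affine languages have no semantic facets at all.
   - (ii) For dualHorn, 2-CNF, and IHS-B− languages, the problem is no harder than for ordinary facets.
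   - (iii) For every other language, it is complete for the level of the polynomial hierarchy above the known upper bound for ordinary facets.
2. We classify both problems again for at most $d$ manifestations, where $d\ge1$ is any constant. Here the Horn and affine cases separate. In the affine case we prove that every minimal linear dependency within a weakest explanation has at most $2^d$ elements, and we derive a polynomial-time recognition algorithm.
3. For unrestricted classical theories, we prove that recognition, relevance, and necessity for theory-minimal explanations are complete for $\Pi_2^P$, $\Sigma_3^P$, and $\Pi_3^P$, respectively.

| Class of $\Gamma$ | Ordinary facets | IsWeakest | IsSemFacet | IsWeakest, $\lvert M\rvert\le d$ | IsSemFacet, $\lvert M\rvert\le d$ |
|---|---|---|---|---|---|
| (A) EN, EP, or 2-affine | in P | in P | always no | in P | always no |
| (B) dualHorn | in P | in P | in P | in P | in P |
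| (C) 2-CNF or IHS-B− | NP | in P | NP | in P | in P |
| (D) affine | in NP | coNP | $\Sigma_2^P$ | in P | NP |
| (E) Horn | NP | coNP | $\Sigma_2^P$ | coNP | $\Sigma_2^P$ |
| (F) all others | $\Sigma_2^P$ | $\Pi_2^P$ | $\Sigma_3^P$ | $\Pi_2^P$ | $\Sigma_3^P$ |

*Table 1. A finite language belongs to the first row that applies. A class without "in" denotes completeness. The column on ordinary facets is due to Schmidt et al. (2025).*

**Related Works.** Eiter and Gottlob (1995) determined the complexity of propositional abduction under several preference orders. Creignou and Zanuttini (2006) and Nordh and Zanuttini (2008) classified explanation existence by constraint language. Creignou, Olive, and Schmidt (2023) treated relevance for cardinality-minimal explanations. Facets originate in answer-set programming (Alrabbaa, Rudolph, and Schweizer 2018), and Schmidt et al. (2026) continued their work on abduction with representative sets of explanations.

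Weakest explanations are not new. They are the *least presumptive* explanations of Poole (1989) and the *theory-minimal* solutions of Bienvenu, Inoue, and Kozhemiachenko (2024). The latter authors give upper bounds in a paraconsistent setting. For classical logic, Inoue and Kozhemiachenko (2025, Table 1) list membership in $\Pi_2^P$, $\Sigma_3^P$, and $\Pi_3^P$ for the three problems in contribution 3, without matching hardness. We know of no earlier classification of weakest explanations by constraint language.

Our lower bounds on the second and third levels use the saturation technique that Eiter and Gottlob (1993) applied to minimal models. For class (D), we have to carry it out with linear equations alone. Other borrowed ideas are credited where they occur.

## 2 Preliminaries

### 2.1 Computational Complexity

All reductions are polynomial-time many-one reductions. We use the following standard facts (Stockmeyer 1976; Wrathall 1976), where $P,Q,Z$ are disjoint sets of variables and $\psi$ is in 3-CNF. Deciding $\exists P\,\forall Q\,\neg\psi$ is $\Sigma_2^P$-complete, deciding $\forall Q\,\exists Z\,\psi$ is $\Pi_2^P$-complete, and deciding $\exists P\,\forall Q\,\exists Z\,\psi$ is $\Sigma_3^P$-complete.

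### 2.2 Restrictions of Constraint Languages

A *constraint language* $\Gamma$ is a finite set of Boolean relations. A *$\Gamma$-formula* is a conjunction of atoms over $\Gamma$. The *co-clone* $\langle\Gamma\rangle$ consists of the relations that have a *pp-definition* over $\Gamma$, that is, a definition using atoms over $\Gamma$, equality, conjunction, and existential quantification.

A language is of one of the following types if each of its relations is a conjunction of the listed constraints.

- *Essentially negative* (EN): negative clauses, positive unit clauses, and equalities.
- *Essentially positive* (EP): positive clauses, negative unit clauses, and equalities.
- *Horn* (*dualHorn*): clauses with at most one positive (negative) literal.
- *2-CNF*: clauses with at most two literals.
- *IHS-B−*: negative clauses, positive unit clauses, and implications $x\to y$.
- *Affine* (*2-affine*): linear equations modulo 2 (in at most two variables).

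Table 1 partitions all languages into classes (A)–(F). We need the following facts from Post's lattice (Post 1941; Böhler et al. 2005).

- DualHorn, 2-CNF, and IHS-B− relations are preserved by the operations $y\vee z$, $\mathrm{maj}(x,y,z)$, and $x\wedge(y\vee z)$, respectively. Each language in (A) is of one of these three types.
- In class (C), $\langle\Gamma\rangle$ contains $x\to y$ and $\neg x\vee\neg y$.
- In class (D), $\langle\Gamma\rangle$ contains $x_1\oplus x_2\oplus x_3\oplus x_4=0$.
- In class (E), $\langle\Gamma\rangle$ contains $x\wedge y\to z$, and hence $x\to y$.
- In class (F), $\langle\Gamma\rangle$ contains every relation that is closed under complementation and contains both constant tuples. Moreover, $\langle\Gamma\cup\{(x)\}\rangle$ contains every *1-valid* relation, that is, every relation containing the all-one tuple.

In classes (A)–(E), satisfiability of $\Gamma$-formulas with additional unit clauses is in P (Schaefer 1978).

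### 2.3 Propositional Abduction

An instance of positive abduction over $\Gamma$ is a triple $I=(\mathrm{KB},H,M)$. The knowledge base KB is a $\Gamma$-formula, and the hypotheses $H$ and manifestations $M$ are sets of variables. A set $E\subseteq H$ is *consistent* if $\mathrm{KB}\wedge E$ is satisfiable, and it *entails* $y$ if $\mathrm{KB}\wedge E\models y$. An *explanation* is a consistent set that entails every manifestation.

The *closure* $\mathrm{cl}(E)$ of a consistent set $E$ is the set of all hypotheses that it entails. A set is *closed* if it is consistent and equals its closure.

An explanation $E$ is *weakest* if every explanation entailed by $E$ also entails $E$. Equivalently, $\mathrm{cl}(E)$ is inclusion-minimal among the closed explanations. We write $\mathcal W(I)$ for the family of minimal closed explanations. Every closed explanation contains a member of $\mathcal W(I)$.

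We allow variables of $H\cup M$ that do not occur in KB. They can be eliminated by preprocessing. Such a variable lies in every member of $\mathcal W(I)$ if it is in $H\cap M$, and in none if it is in $H\setminus M$. If it is in $M\setminus H$, there is no explanation.

**Example 2.1.** Write $f,i,s$ for fuse, indicator, and short circuit. Suppose Ines also considers a power outage $o$, which would leave her neighbours in the dark ($n$). Let $H=\{f,i,s,o,n\}$, $M=\{m\}$, and
$$\mathrm{KB}=\{f=i,\ \ s\to f,\ \ f\to m,\ \ o\to m,\ \ o\to n\}.$$
The subset-minimal explanations are $\{f\},\{i\},\{s\},\{o\}$, whereas $\mathcal W(I)=\{\{f,i\},\{o,n\}\}$.

## 3 Semantic Facets in Explanations

**Definition 3.1.** A hypothesis is *semantically relevant* if it lies in some member of $\mathcal W(I)$, and *semantically dispensable* if some member of $\mathcal W(I)$ omits it. It is a *semantic facet* if both hold.

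Note that $x$ is semantically dispensable exactly when some explanation does not entail $x$. We study two problems.

> **IsSemFacet($\Gamma$)**
> **Given:** An instance $I=(\mathrm{KB},H,M)$ over $\Gamma$ and $x\in H$.
> **Task:** Is $x$ a semantic facet of $I$?

> **IsWeakest($\Gamma$)**
> **Given:** An instance $I=(\mathrm{KB},H,M)$ over $\Gamma$ and $E\subseteq H$.
> **Task:** Is $E$ a weakest explanation of $I$?

**Example 3.2 (Cont.).** The semantic facets in Example 2.1 are $f,i,o,n$. Thus $s$ is a facet but not a semantic facet, and $n$ is a semantic facet but not a facet. If we drop $o$ and $n$, three facets remain and no semantic facet does.

**Theorem 3.3.** *For every finite Boolean constraint language $\Gamma$, the complexity of* IsWeakest($\Gamma$) *and* IsSemFacet($\Gamma$) *is as stated in Table 1.*

We begin with two lemmas that let us change the language. The first allows equality in definitions.

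**Lemma 3.4.** *If $\Gamma'\subseteq\langle\Gamma\rangle$, then each of the two problems for $\Gamma'$ reduces to the same problem for $\Gamma$, without increasing $|M|$.*

*Proof.* Replace each atom by its pp-definition, using fresh variables outside $H\cup M$ for the quantified ones. This changes neither consistency nor entailment among the original variables.

Next, remove each equality $u=v$ by identifying $u$ and $v$. The merged variable is a hypothesis if $u$ or $v$ was one, and likewise for manifestations. If both were hypotheses, then each closed set contained both or neither. Hence the identification commutes with closure and induces an inclusion-preserving bijection between closed explanations, whose inverse also preserves inclusion. Map $x$, or $E$, to its image. ∎

The second lemma uses a construction of Schmidt et al. (2025).

**Lemma 3.5.** *Each of the two problems for $\Gamma\cup\{(x)\}$ reduces to the same problem for $\Gamma$, adding at most one manifestation.*

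*Proof.* If positive unit clauses occur, identify their variables as above. Then $\mathrm{KB}=\mathrm{KB}_0\wedge(t)$ for a $\Gamma$-formula $\mathrm{KB}_0$. Every closed explanation of $(\mathrm{KB}_0,H\cup\{t\},M\cup\{t\})$ contains $t$. So these closed explanations are exactly the sets $F\cup\{t\}$, where $F$ is a closed explanation of $(\mathrm{KB},H,M)$. Keep $x$, or replace $E$ by $E\cup\{t\}$. ∎

### 3.1 Computational Upper Bounds

**Lemma 3.6.** IsWeakest($\Gamma$) *is in $\Pi_2^P$ and* IsSemFacet($\Gamma$) *is in $\Sigma_3^P$. In classes (A)–(E), they are in* coNP *and $\Sigma_2^P$, respectively. If* IsWeakest($\Gamma$) *is in* P*, then* IsSemFacet($\Gamma$) *is in* NP.

*Proof.* A set $E$ is not a weakest explanation exactly when it is not an explanation, or some explanation $E'\subseteq\mathrm{cl}(E)$ does not entail $E$. Once $E'$ is guessed, this takes polynomially many satisfiability tests. These run in polynomial time in classes (A)–(E).

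For IsSemFacet, guess a weakest explanation that entails $x$ and one that does not. Both conditions can be verified with an oracle for IsWeakest: a weakest explanation $E$ entails $x$ exactly when $E\cup\{x\}$ is again a weakest explanation. ∎

The easier classes share a well-known property: entailment never needs two hypotheses at once.

**Lemma 3.7.** *Let $\Gamma$ be in class (A), (B), or (C). If a consistent set $E$ entails $y$ and $\mathrm{KB}\not\models y$, then a single element of $E$ entails $y$.*

*Proof.* The set $E$ is nonempty. Let $\alpha$ be a model of $\mathrm{KB}\wedge E$. Each of the three operations $f$ in Section 2.2 satisfies $f(1,1,\cdot)=f(1,\cdot,1)=1$ and $f(\cdot,0,0)=0$.

Suppose that $\beta_1,\beta_2$ are models of KB that falsify $y$ and are true on $E_1,E_2\subseteq E$, respectively. Then $f(\alpha,\beta_1,\beta_2)$ is a model that falsifies $y$ and is true on $E_1\cup E_2$. If no single element entailed $y$, induction would give a model of $\mathrm{KB}\wedge E\wedge\neg y$. ∎

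**Lemma 3.8.** *In classes (A)–(C),* IsWeakest($\Gamma$) *is in* P.

*Proof.* Check that $E$ is an explanation and compute $F=\mathrm{cl}(E)$. For each $h\in F$ with $\mathrm{KB}\not\models h$, let $F_h$ consist of the elements of $F$ that do not entail $h$.

By Lemma 3.7, $F_h$ does not entail $h$. So if $F_h$ is an explanation, then $F$ is not minimal. Conversely, a closed explanation $F'\subsetneq F$ omits some such $h$. Then $F'\subseteq F_h$, so $F_h$ is an explanation. It therefore suffices to test the sets $F_h$. ∎

**Lemma 3.9.** *In class (A), $|\mathcal W(I)|\le1$. Hence there are no semantic facets.*

*Proof.* Let $E$ be consistent and entail $y$, where $\mathrm{KB}\not\models y$. Let $Y$ be the set of variables equivalent to $y$ under KB. We claim that $E$ meets $Y$. Suppose not, and take a model $\alpha$ of $\mathrm{KB}\wedge E$ and a model $\beta$ of $\mathrm{KB}\wedge\neg y$.

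- For EN, changing $\alpha$ to 0 on $Y$ gives a model of $\mathrm{KB}\wedge E\wedge\neg y$.
- For EP, so does the assignment that is 0 on $Y$ and $\alpha\vee\beta$ elsewhere.
- For 2-affine, some $e\in E$ entails $y$ by Lemma 3.7. The projection of the models of KB to $(e,y)$ is affine, contains $11$ and $00$, and omits $10$. It therefore omits $01$, so $e\in Y$.

Each case is a contradiction, which proves the claim.

Let $E_0$ be the set of hypotheses that are equivalent to some manifestation not entailed by KB. By the claim, every closed explanation contains $E_0$, and $E_0$ is an explanation if any exists. In that case $\mathrm{cl}(E_0)$ is the least closed explanation. ∎

The next algorithm adapts the maximal-candidate argument of Schmidt et al. (2025) to closed sets.

**Lemma 3.10.** *In class (B),* IsSemFacet($\Gamma$) *is in* P.

*Proof.* Answer no if $\mathrm{KB}\models x$ or if $\{x\}$ is inconsistent. Discard every hypothesis that is inconsistent on its own. Since the models of KB are closed under disjunction, all subsets of $H$ are now consistent.

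Let $H_x$ be the set of hypotheses that do not entail $x$. By Lemma 3.7, $x$ is semantically dispensable exactly when $H_x$ is an explanation.

For $m\in M$ with $\mathrm{KB}\not\models m$, call a hypothesis *$m$-bad* if it entails $m$ but not $x$. Let
$$G_m=\{g\in H : \mathrm{cl}(\{g\})\text{ contains no $m$-bad hypothesis}\}.$$
These sets are computable in polynomial time. We claim that $x$ is semantically relevant if and only if some $G_m$ is an explanation.

("⇒") Let $x\in F\in\mathcal W(I)$. The set $F\cap H_x$ does not entail $x$. By minimality of $F$, it fails to entail some $m\in M$. Thus $F$ has no $m$-bad element. Since $F$ is closed, $F\subseteq G_m$, so $G_m$ is an explanation.

("⇐") By Lemma 3.7, each element of $\mathrm{cl}(G_m)$ is entailed by KB or lies in $\mathrm{cl}(\{g\})$ for some $g\in G_m$. In neither case is it $m$-bad. Choose $F\in\mathcal W(I)$ inside $\mathrm{cl}(G_m)$. Some element of $F$ entails $m$. It is not $m$-bad, so it entails $x$. Hence $x\in F$. ∎

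### 3.2 Computational Lower Bounds

For a literal $\ell$, we write $[\ell]$ for a hypothesis that represents it. Thus $[v]$ and $[\bar v]$ are two distinct variables. We identify an assignment with the set of hypotheses representing its true literals.

**Lemma 3.11.** *In class (C),* IsSemFacet($\Gamma$) *is* NP*-hard.*

*Proof.* Given a CNF $\psi$, take the hypotheses $x$, $x'$, and $[\ell]$ for all literals $\ell$. Take the manifestations $m$ and $m_C$ for all clauses $C$. The knowledge base consists of $\neg[v]\vee\neg[\bar v]$ for each variable $v$, of $[\ell]\to m_C$ for $\ell\in C$, and of $x\to m$ and $x'\to m$.

Every consistent set is closed. If $\psi$ is unsatisfiable, there is no explanation. Otherwise, let $A$ be a minimal partial assignment that satisfies every clause. Then $A\cup\{x\}$ and $A\cup\{x'\}$ both lie in $\mathcal W(I)$, so $x$ is a semantic facet. Apply Lemma 3.4. ∎

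The remaining lower bounds have a common core. For disjoint variable sets $P$ and $Q$, let $H_0$ consist of $x$ and all $[\ell]$ with $\ell$ a literal over $P\cup Q$. Call $F\subseteq H_0$ *admissible* if

- (S1) $F$ meets $\{[v],[\bar v]\}$ for every $v\in P\cup Q$, and
- (S2) for no $q\in Q$ does $F$ contain exactly two of $x,[q],[\bar q]$.

An admissible set therefore contains one or all three of $x,[q],[\bar q]$.

Let $\chi(\alpha,\beta)$ be a property of assignments $\alpha$ to $P$ and $\beta$ to $Q$. A family $\mathcal F$ of admissible sets *encodes* $\chi$ if it has two properties. It includes every admissible set containing $x$, and it includes $\alpha\cup\beta$ exactly when $\chi(\alpha,\beta)$ holds.

**Lemma 3.12.** *Let $\mathcal F$ encode $\chi$. Then $x$ lies in a minimal member of $\mathcal F$ if and only if $\exists\alpha\,\forall\beta\,\neg\chi(\alpha,\beta)$. If $P=\emptyset$, then $H_0$ is a minimal member if and only if $\forall\beta\,\neg\chi(\beta)$.*

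*Proof.* A member that contains $x$ contains both $[q]$ and $[\bar q]$ for every $q\in Q$. If it also contains both $[p]$ and $[\bar p]$ for some $p\in P$, then deleting one of them gives a smaller member. Otherwise, its $P$-part is an assignment $\alpha$. Its admissible proper subsets are then exactly the sets $\alpha\cup\beta$. Both statements follow. ∎

For facets, we also need a member that omits $x$. To obtain one, add a fresh variable $p_0$ to $P$ and replace $\chi$ by $p_0\vee\chi$. This does not change the truth of $\exists\alpha\,\forall\beta\,\neg\chi$. We assume this step below when reducing to IsSemFacet. When reducing to IsWeakest, we instead take $P=\emptyset$ and $E=H$.

Given a CNF $\psi$ over $P\cup Q$, let $\mathcal C$ consist of the pairs $\{[v],[\bar v]\}$ for $v\in P\cup Q$, together with the sets $\{x\}\cup\{[\ell]:\ell\in D\}$ for the clauses $D$ of $\psi$. Let $\mathcal F_\psi$ be the family of admissible sets that meet every member of $\mathcal C$. Then $\mathcal F_\psi$ encodes the property that $\alpha\cup\beta$ satisfies $\psi$. Here the step above simply adds $p_0$ to every clause.

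**Lemma 3.13.** *In class (E),* IsWeakest($\Gamma$) *is* coNP*-hard and* IsSemFacet($\Gamma$) *is $\Sigma_2^P$-hard, even with one manifestation.*

*Proof.* Let $H=H_0$ and $M=\{m\}$. Take the rules
$$x\wedge[q]\to[\bar q],\qquad x\wedge[\bar q]\to[q],\qquad [q]\wedge[\bar q]\to x\qquad(q\in Q),\tag{1}$$
and $h\to m_C$ for $h\in C\in\mathcal C$. Add a chain of rules with two premises each, using fresh variables, that derives $m$ from the conjunction of all $m_C$.

A set is closed exactly when it satisfies (S2). A closed set entails $m$ exactly when it meets every $C\in\mathcal C$. So the closed explanations form $\mathcal F_\psi$, and Lemmas 3.12 and 3.4 apply. ∎

Linear equations cannot express the rule $h\to m_C$. We simulate it with an additional hypothesis that becomes equivalent to $h$ once $m_C$ holds. Closure then prevents this hypothesis from offering any new choice.

**Lemma 3.14.** *In class (D),* IsWeakest($\Gamma$) *is* coNP*-hard and* IsSemFacet($\Gamma$) *is $\Sigma_2^P$-hard.*

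*Proof.* By Lemmas 3.4 and 3.5, we may use the relation $u\oplus v\oplus w=1$. Let $H=H_0\cup\{g_{C,h}:h\in C\in\mathcal C\}$ and $M=\{m_C:C\in\mathcal C\}$. The knowledge base is
$$x\oplus[q]\oplus[\bar q]=1\quad(q\in Q),\qquad\quad h\oplus g_{C,h}\oplus m_C=1\quad(h\in C\in\mathcal C).$$
For $F\subseteq H_0$, put $F^+=F\cup\{g_{C,h}:h\in F\cap C\}$. We claim that the closed explanations are exactly the sets $F^+$ with $F\in\mathcal F_\psi$.

Let $F\in\mathcal F_\psi$. The assignment that makes exactly $F^+\cup M$ true is a model of KB, so $F^+$ is closed. For each $C$ there is an $h\in F\cap C$, and $h$ and $g_{C,h}$ together entail $m_C$. So $F^+$ is an explanation.

Conversely, let $G$ be a closed explanation and $F=G\cap H_0$. Since $G$ entails $m_C$, it contains $g_{C,h}$ exactly when it contains $h$. Thus $G=F^+$. Any two of $x,[q],[\bar q]$ entail the third, so (S2) holds. Suppose that $F$ misses some $C\in\mathcal C$. Set $m_C$ and all $g_{C,h}$ for this $C$ to 0, and everything else to 1. This is a model of $\mathrm{KB}\wedge G\wedge\neg m_C$, a contradiction. Hence $F$ meets every member of $\mathcal C$, which includes (S1), and $F\in\mathcal F_\psi$.

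The map $F\mapsto F^+$ preserves inclusion in both directions, so Lemma 3.12 applies. ∎

**Lemma 3.15.** *In class (F),* IsWeakest($\Gamma$) *is $\Pi_2^P$-hard and* IsSemFacet($\Gamma$) *is $\Sigma_3^P$-hard, even with one manifestation.*

*Proof.* Let $\psi(P,Q,Z)$ be in 3-CNF, and let $\chi(\alpha,\beta)$ say that $\psi(\alpha,\beta,Z)$ is unsatisfiable. Here, replacing $\chi$ by $p_0\vee\chi$ amounts to adding the clause $(\neg p_0)$ to $\psi$.

We first build a 1-valid instance with $H=H_0$ and $M=\{m\}$. Its knowledge base consists of:

- the rules (1);
- the rules $[v]\to m_v$ and $[\bar v]\to m_v$ for $v\in P\cup Q$, and the rule $x\to m_0$;
- for each clause $D$ of $\psi$, the clause $m_0\vee D^*$, where $D^*$ arises by replacing each literal $\ell$ over $P\cup Q$ with $\neg[\bar\ell]$;
- a chain of rules deriving $m$ from the conjunction of $m_0$ and all $m_v$.

If $F$ satisfies (S2), then setting exactly the hypotheses in $F$ to 1, and all other variables outside $H$ to 1, gives a model. So the closed sets are again those that satisfy (S2). Such a set entails all $m_v$ exactly when it satisfies (S1). It entails $m_0$ if it contains $x$.

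Now consider $F=\alpha\cup\beta$. Take a model of $\mathrm{KB}\wedge F\wedge\neg m_0$. Whenever $\neg[\bar\ell]$ holds in it, $\ell$ is true under $\alpha\cup\beta$. Hence its values on $Z$ satisfy $\psi(\alpha,\beta,Z)$. Conversely, a satisfying assignment of $\psi(\alpha,\beta,Z)$ yields such a model, in which exactly the hypotheses in $F$ are true. So $F$ entails $m_0$ if and only if $\chi(\alpha,\beta)$ holds.

The closed explanations therefore encode $\chi$. By Lemma 3.12, this reduces $\exists P\,\forall Q\,\exists Z\,\psi$ to IsSemFacet and $\forall Q\,\exists Z\,\psi$ to IsWeakest.

All clauses are 1-valid and have at most four literals. Lemmas 3.4 and 3.5 thus give an equivalent instance over $\Gamma$ with at most two manifestations $m,t$. To merge them, use $R=\{0,1\}^3\setminus\{001,110\}$, which lies in $\langle\Gamma\rangle$. Add $R(m,t,m')$ for a fresh variable $m'$, and make $m'$ the only manifestation. Every model extends to $m'$, and $m'$ is forced to 1 exactly when $m=t=1$. So the closed explanations do not change. Apply Lemma 3.4 once more. ∎

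***Proof of Theorem 3.3.*** The entries for class (A) follow from Lemmas 3.8 and 3.9, and those for (B) from Lemmas 3.8 and 3.10. For (C), use Lemmas 3.6, 3.8, and 3.11. For (D), (E), and (F), membership is Lemma 3.6, and hardness is Lemma 3.14, 3.13, and 3.15, respectively. ∎

The last construction also settles the classical problems listed by Inoue and Kozhemiachenko (2025). In their setting, the theory and the observation are arbitrary formulas and the hypotheses are literals. Only solutions that do not imply the observation without the theory are compared. A hypothesis is *relevant* if it occurs in some theory-minimal solution, and *necessary* if it occurs in all of them. These notions refer to occurrence rather than entailment.

**Theorem 3.16.** *For theory-minimal solutions in classical propositional abduction, recognition is $\Pi_2^P$-complete, relevance is $\Sigma_3^P$-complete, and necessity is $\Pi_3^P$-complete. Hardness holds for CNF theories, positive hypotheses, and an observation that is a single variable.*

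*Proof.* Membership is stated in the cited paper. Let $I$ be the 1-valid instance from Lemma 3.15. Since $m\notin H$, its theory-minimal solutions are exactly its weakest explanations. This gives hardness of recognition. The closure of a weakest explanation is again one, so $x$ is relevant exactly when it is semantically relevant. This gives hardness of relevance.

For necessity, add a hypothesis $h$ and the rules $x\to h$ and $m\wedge h\to m'$, and let $m'$ be the observation. The closed explanations become the sets $F\cup\{h\}$, where $F$ is a closed explanation of $I$. A set not containing $h$ entails $h$ exactly when it entails $x$. Hence some weakest explanation omits $h$ if and only if $x$ lies in a member of $\mathcal W(I)$. ∎

## 4 Few Manifestations

The Horn reduction needs one manifestation, whereas the affine reduction uses one for each member of $\mathcal C$. We now show that this difference is unavoidable unless $\mathrm{NP}=\Sigma_2^P$.

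**Theorem 4.1.** *Fix $d\ge1$ and a finite Boolean constraint language $\Gamma$. On instances with $|M|\le d$, the complexity of* IsWeakest($\Gamma$) *and* IsSemFacet($\Gamma$) *is as stated in the last two columns of Table 1.*

The main task is to recognize weakest explanations for affine KB. Let $F$ be a closed explanation and $\sigma$ a model of $\mathrm{KB}\wedge F$. The models of KB form a coset $\sigma+L$ of a vector space $L$ over $\mathbb F_2$. Regard each variable as the corresponding coordinate function on $L$. Since $\sigma$ is 1 on $F\cup M$, a set $K\subseteq F$ entails $v\in F\cup M$ exactly when $v\in\operatorname{span}K$.

We thus have a family $F$ of vectors, possibly with repetitions, and vectors $m_1,\dots,m_d\in\operatorname{span}F$. We pad with zero vectors if $|M|<d$. Call $F$ *tight* if every $K\subseteq F$ whose span contains all $m_j$ satisfies $\operatorname{span}K=\operatorname{span}F$. Then $F\in\mathcal W(I)$ if and only if $F$ is tight.

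We use basic terms from matroid theory. A *circuit* is a minimal nonempty subfamily with sum 0. Every subfamily with sum 0 is a disjoint union of circuits. Being equal or lying in a common circuit is an equivalence relation, whose classes are the *components*. They can be computed in polynomial time, and their spans form a direct sum. A family with one component is *connected*. All these notions apply *modulo* a subspace $U$ by passing to the quotient space.

**Lemma 4.2.** *Every circuit of a tight family has at most $2^d$ elements.*

*Proof.* Suppose that $C$ is a circuit with $|C|>2^d$. Choose $B\subseteq F$ with $\operatorname{span}F=\operatorname{span}C\oplus\operatorname{span}B$. Write each $m_j$ as the sum of a set $S_j\subseteq C$ and a vector in $\operatorname{span}B$.

By the pigeonhole principle, two distinct elements $e,e'\in C$ belong to exactly the same sets $S_j$. Since $C$ sums to 0, we may replace any $S_j$ by $C\setminus S_j$. So we may assume that no $S_j$ contains $e$ or $e'$. Then $B\cup(C\setminus\{e,e'\})$ spans all $m_j$. It does not span $F$, because $\dim\operatorname{span}C=|C|-1$. This contradicts tightness. ∎

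The bound is attained by a circuit indexed by $\{0,1\}^d$, with $m_j$ the sum of the elements whose $j$-th bit is 1. For $d=1$, the lemma is essentially the known description of binary matroids with an element that lies only in spanning circuits (see Ge, Oxley, and Singh 2026, Lemma 1.1).

The next lemma is due to Seymour (see Ding, Oporowski, and Oxley 1995). We include a proof of the binary case.

**Lemma 4.3.** *Let $A$ be connected with $|A|\ge2$, and let $C$ be a largest circuit of $A$. Then every circuit of $A$ modulo $\operatorname{span}C$ has fewer than $|C|$ elements.*

*Proof.* Let $D$ be a circuit modulo $\operatorname{span}C$ with $|D|\ge|C|\ge2$. Then $D$ is disjoint from $C$, and $D\cup C_0$ is a circuit for some $C_0\subsetneq C$. As $C$ is largest, $C_0=\emptyset$ and $|D|=|C|$. It follows that $\operatorname{span}C\cap\operatorname{span}D=\{0\}$.

Take a circuit $X$ that meets both $C$ and $D$. Partition $X\setminus(C\cup D)$ into circuits $X_i$ modulo $\operatorname{span}(C\cup D)$. Write the sum of $X_i$ as $a_i+b_i$, with $a_i\in\operatorname{span}C$ and $b_i\in\operatorname{span}D$. Some $i$ has both $a_i\ne0$ and $b_i\ne0$. Otherwise, $X\cap C$ together with all $X_i$ having $b_i=0$ would be a nonempty proper subset of $X$ with sum 0.

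For this $i$, write $a_i$ as the sum of $C_1\subsetneq C$ and $b_i$ as the sum of $D_1\subsetneq D$. By taking complements, we may assume $|C_1|,|D_1|\ge|C|/2$. The family $X_i\cup C_1\cup D_1$ sums to 0. A subfamily with sum 0 contains all or none of $X_i$, and $C_1\cup D_1$ is independent. So this family is a circuit. It is larger than $C$, a contradiction. ∎

Repeatedly factoring out a largest circuit therefore decomposes a tight family in boundedly many rounds. Such decompositions are familiar from the study of matroid depth parameters (DeVos, Kwon, and Oum 2020). We use them for dynamic programming.

**Lemma 4.4.** *For fixed $d$, tightness can be decided in polynomial time.*

*Proof.* Let $V=\operatorname{span}F$, $r=\dim V$, and $c=2^d$. Write $m_j=\sum_{e\in F}\lambda_j(e)\,e$ and let $\lambda(e)=(\lambda_1(e),\dots,\lambda_d(e))\in\mathbb F_2^d$.

For $A\subseteq F$ and a subspace $U\subseteq V$, define the *table* $T(A,U)$ as the set of all tuples
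$$\Big(u|_U,\ \ U\cap\operatorname{span}K,\ \ \dim\operatorname{span}K,\ \ \sum_{e\in A\setminus K}\lambda(e)\Big),$$
where $u$ ranges over the linear functionals on $V$ and $K=\{e\in A:u(e)=0\}$.

For $A=F$, the last entry equals $(u(m_1),\dots,u(m_d))$. The family $F$ fails to be tight exactly when some of its elements span a hyperplane of $V$ that contains all $m_j$. This happens exactly when $T(F,\{0\})$ has a tuple with third entry $r-1$ and fourth entry 0.

If $\dim U$ is bounded, tables have size $O(|F|)$, and the following three rules take polynomial time.

1. If $|A|\le1$, enumerate the functionals on $U+\operatorname{span}A$.
2. If $U\subseteq U'$, obtain $T(A,U)$ from $T(A,U')$ by restricting the first entry to $U$ and intersecting the second with $U$.
3. Let $A$ be the disjoint union of $A_1$ and $A_2$, where $(U+\operatorname{span}A_1)\cap(U+\operatorname{span}A_2)=U$. Then $T(A,U)$ consists of the tuples
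$$\big(w,\ S_1+S_2,\ r_1+r_2-\dim(S_1\cap S_2),\ \ell_1+\ell_2\big)$$
with $(w,S_i,r_i,\ell_i)\in T(A_i,U)$ for $i=1,2$.

To verify rule 3, note that functionals on the two spaces $U+\operatorname{span}A_i$ that agree on $U$ have a common extension. Moreover, let $v_i\in\operatorname{span}A_i$. If $v_1+v_2\in U$, then both $v_i$ lie in $U$. This gives the formulas for the second and third entries.

We compute $T(A,U)$ recursively, starting with $(F,\{0\})$ at depth 0. Split $A$ into its components modulo $U$ and handle singletons by rule 1. For every other component $A'$, use exhaustive search to find a circuit $C$ modulo $U$ that is largest among those of size at most $c$. Compute $T(A',U+\operatorname{span}C)$ recursively and apply rule 2. Finally, combine the components by rule 3. Abort and report "not tight" if no such $C$ exists or if the recursion reaches depth $c$.

A run that does not abort computes the correct table. If $F$ is tight, then by Lemmas 4.2 and 4.3 and induction, all circuits at depth $i$ have at most $c-i$ elements. At depth $c-1$ all components are then singletons, so the run does not abort.

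Throughout, $\dim U\le c^2$. Calls at the same depth concern disjoint families, so there are $O(c|F|)$ calls. The running time is polynomial for fixed $d$. ∎

For the matching lower bound, we use a theorem of Bienstock (1991): it is NP-complete to decide whether a graph has an induced path with an odd number of edges between two given vertices.

**Lemma 4.5.** *In class (D),* IsSemFacet($\Gamma$) *is* NP*-hard with one manifestation.*

*Proof.* By attaching a pendant vertex to one of the two given vertices, we see that it is NP-hard to decide whether a graph $G$ has an induced $s$–$t$ path of *even* length, where $s$ and $t$ are non-adjacent. Add a new $s$–$t$ path with three edges. This does not change the answer.

Take a variable $y_v$ for each vertex, a variable for each edge, and variables $x$ and $m$. Let $H=E(G)\cup\{x\}$ and $M=\{m\}$. The knowledge base is
$$e\oplus y_u\oplus y_v\oplus x=0\quad(e=uv\in E(G)),\qquad\quad m\oplus y_s\oplus y_t\oplus x=0.$$

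When $x=1$, the variable $e=uv$ is true exactly when $y_u=y_v$, and $m$ is true exactly when $y_s=y_t$. So for an edge set $A$, the set $A\cup\{x\}$ is a closed explanation exactly when $A$ connects $s$ to $t$ and each component of $(V(G),A)$ is an induced subgraph of $G$. A shortest $s$–$t$ path in such a set $A$ is induced in $G$. Hence every member of $\mathcal W(I)$ that contains $x$ has the form $\pi\cup\{x\}$, where $\pi$ is the edge set of an induced $s$–$t$ path.

Fix such a path $\pi$. An explanation inside $\pi\cup\{x\}$ must contain all of $\pi$. There is a model of $\mathrm{KB}\wedge\pi$ with $x=0$, obtained by alternating the values $y_v$ along the path. Adding the equations along $\pi$ shows that every model of $\mathrm{KB}\wedge\pi$ satisfies $m=1$ if $|\pi|$ is odd, and $m=x$ if $|\pi|$ is even. Therefore $\pi\cup\{x\}\in\mathcal W(I)$ exactly when $|\pi|$ is even.

The added path of length three is an explanation that does not entail $x$. So $x$ is a semantic facet if and only if $G$ has an even induced $s$–$t$ path. Apply Lemma 3.4. ∎

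***Proof of Theorem 4.1.*** The entries for (A) and (B) follow from Theorem 3.3, as does recognition for (C). In class (C), Lemma 3.7 shows that each member of $\mathcal W(I)$ is the closure of at most $d$ hypotheses. By Lemma 3.8, we can therefore list $\mathcal W(I)$ in polynomial time.

In class (D), Lemma 4.4 puts IsWeakest in P. The argument of Lemma 3.6 then puts IsSemFacet in NP, and hardness is Lemma 4.5. In classes (E) and (F), the reductions of Lemmas 3.13 and 3.15 use one manifestation. ∎

## 5 Conclusion

We introduced semantic facets, which record where the weakest explanations of an observation disagree. We classified their complexity for positive abduction over all finite Boolean constraint languages, both in general and for a bounded number of manifestations. In classes (A)–(C), entailment never needs two hypotheses at once, and ignoring differences in wording comes at no extra cost. In all other classes, the general problem is complete for the second or third level of the polynomial hierarchy.

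**Parameterized complexity.** The algorithm in Lemma 4.4 searches for circuits exhaustively, so its exponent grows with $2^d$. It would be interesting to determine the best possible dependence on $d$.

**Diversity.** The members of $\mathcal W(I)$ differ only in semantic facets. Their symmetric difference thus gives a distance that unnecessary assumptions cannot inflate. We have not studied the complexity of maximizing it.

**Negative hypotheses.** Theorem 3.16 allows arbitrary literals, but our two classifications concern positive hypotheses and manifestations. Extending them to literals remains open.
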